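# The Safety Cost of Explaining Infeasibility in Bandit Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible action search (FAS), a learner probes $m$ unknown linear constraints on a convex domain in $\mathbb R^d$, and either exhibits a feasible action or declares that none exists. We ask what it costs to *explain* the second outcome, by naming at most $k$ constraints that are already infeasible together. Cost is the total constraint violation during exploration, and $M_*<0$ denotes the optimal safety margin.

Helly's theorem guarantees an explanation with $d+1$ constraints. We show that the threshold for learning one cheaply is instead exactly $2d+1$. Any smaller explanation, or a Farkas multiplier, costs $\Omega(1/M_*^2)$ in the worst case, while $2d+1$ constraints can be found at cost $\widetilde O(d^4\log m/|M_*|)$. For $Cd\le k\le m^{1/C}$ and $m\le e^d$, we determine the minimax cost to be
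$$\widetilde\Theta\left(\frac{d^2}{|M_*|}\cdot\frac{\log m}{\log k}\right).$$
The main technical step applies Gaussian hypercontractivity to the dual solutions of the coupled-noise games used in Thompson Sampling for FAS.

## 1. Introduction

Gangrade et al. (2025) introduced feasible action search for a system $\Phi_*a\ge\alpha$, in which the matrix $\Phi_*$ is seen only through noisy evaluations at the actions played. Their method, FAST, perturbs every row of an estimate of $\Phi_*$ by the same random vector and plays a maximin point of the resulting game. It settles feasibility after a total constraint violation, or *safety cost*, of $\widetilde O(d^3/|M_*|)$. This is much smaller than its number of rounds, which scales as $1/M_*^2$.

The two outcomes of FAS are not equally useful. A feasible instance yields an action to deploy. An infeasible instance yields only a verdict, although the designer's next task is to decide which requirements to revise. When $\Phi_*$ is known, the standard aid is a small infeasible subsystem. We ask whether a bandit learner can supply one without losing the $1/|M_*|$ safety cost.

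A one-dimensional example shows the difficulty. On $[-1,1]$, impose $a\ge0$, $a\le0$ and $\beta a\ge\gamma$, where $\gamma$ is small and $\beta=\pm2\gamma$ is unknown. The three constraints clearly conflict. Two of them already conflict, but which two depends on the sign of $\beta$. Learning this sign takes about $1/\gamma^2$ plays at a constant distance from $0$, and each such play is badly unsafe. So a cheap explanation must keep some constraints that are logically redundant, in order to exclude regions that were too costly to explore.

**Our Contributions.** We quantify the trade-off between the size $k$ of an explanation and its safety cost. Below, $C_0$ is a universal constant, and the last two lower bounds hold for $k^C\le m\le e^d$.

| Output | Lower bound, $\Omega(\cdot)$ | Upper bound, $\widetilde O(\cdot)$ |
|---|---|---|
| Farkas multiplier, or $d+1\le k\le2d$ | $1/M_*^2$ | $d^2\log m/M_*^2$ |
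| $2d+1\le k<C_0d$ | $d^2\log m/(\lvert M_*\rvert\log k)$ | $d^4\log m/\lvert M_*\rvert$ |
| $k\ge C_0d$ | $d^2\log m/(\lvert M_*\rvert\log k)$ | $d^2\log m/(\lvert M_*\rvert\log k)$ |

This determines the exponent of $1/|M_*|$ at every size. For $k\ge C_0d$ it also determines the dependence on $d$, $m$ and $k$. The power of $d$ remains open for $k<C_0d$.

The upper bounds come from one method, 'EXplaining Infeasibility via Thompson sampling' (EXIT), which also solves FAS on feasible instances. With polynomially many constraints, it returns an explanation of size $O(d)$ at a cost a factor $d$ below FAST's guarantee for the verdict alone. With $e^d$ constraints, a verdict costs $\widetilde O(d^2/|M_*|)$, but any explanation of polynomial size costs $\widetilde\Omega(d^3/|M_*|)$.

**Technical Novelty.** Safe exploration gives estimates that are accurate only where the full system is nearly satisfied. Discarding constraints enlarges this region. For a subsystem of polynomial size, it may grow by almost $\sqrt d$ in some direction, which costs almost a factor of $d$ in samples.

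We control the enlargement only in the directions of the estimation noise. Averaging the *dual* solutions of coupled-noise games gives a distribution $p$ on the constraints. Hypercontractivity shows that the upper tail of the violations under $p$ dominates the noise, at a loss of about $\sqrt{\log m/\log k}$. We then show that $k$ constraints suffice to dominate this tail.

### 1.1. Related Work

**Feasibility Testing and Search.** Gangrade et al. (2024) test feasibility with $\widetilde O((d^2+d\log m)/M_*^2)$ samples. The closest work to ours is Gangrade et al. (2025), from which we take the model, the safety cost and the coupled noise. The preprint *Safely Optimal* (2027) studies pure exploration under unknown linear constraints. To our knowledge, none of this literature asks for a witness of infeasibility.

**Infeasible Subsystems.** Finding small infeasible subsystems of a known program is a classical task (Chinneck, 2008; Fischetti, 2026). The obstacle there is computational. Our lower bounds are statistical.

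**Quantitative Helly Theorems.** The count $2d$ is familiar from Steinitz's theorem and its quantitative forms (Bárány et al., 1982; Ivanov & Naszódi, 2022). The count $2d+1$ appears in Helly theorems for log-concave functions (see Friedland, 2026). Our selection of $2d+1$ rows adapts the combination of a maximal simplex with Carathéodory's theorem used by Almendra-Hernández et al. (2022). Ivanov (2026) obtains balanced weights by averaging convex representations of the vertices of a cross-polytope, and our $p$ is a Gaussian analogue.

**Experimental Design.** Designs based on Gaussian width are due to Katz-Samuels et al. (2020), and gap-weighted versions to Wagenmaker et al. (2021). Our design step is a gap-weighted, multi-sample version of the centred Thompson Sampling rule of Liu et al. (2026).

## 2. Problem Definition and Background

**Notation.** Let $n=d+1$ and $\bar a=(a,1)$. We identify $y\in\mathbb R^n$ with the affine function $y(a)=y^\top\bar a$. Inequalities between functions are meant on the domain $\mathcal A$. For a family $(f_i)_{i\in[m]}$, write $f_I=\max_{i\in I}f_i$. For a positive function $h$, write $|y|_h=\max_{a\in\mathcal A}|y(a)|/h(a)$. The simplex is $\Delta^m$, and $\|x\|_V^2=x^\top Vx$. The letters $c,C,C_j$ denote universal constants. The notation $\widetilde O$ hides polylogarithms of $d$, $1/|M_*|$, $1/\varepsilon$, $1/\delta$ and $\log m$, but never $\log m$ itself.

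**Setup.** The compact convex domain $\mathcal A\subset\mathbb R^d$ and the levels $\alpha\in[-1,1]^m$ are known. Playing $a_t\in\mathcal A$ reveals $S_t=\Phi_*a_t+w_t$. The violation of constraint $i$ is $u_i(a)=\alpha^i-\Phi_*^ia$. Define
$$v=u_{[m]},\qquad M(a)=-v(a),\qquad \gamma_*=\min_{\mathcal A}v=-M_*,\qquad \mathbf S_t=\sum_{s\le t}v(a_s)_+ .$$
We assume $M_*\neq0$.

An *explanation* is a set $I\subset[m]$ with $u_I>0$ on $\mathcal A$. A *Farkas multiplier* is a $\lambda\in\Delta^m$ with $\sum_i\lambda_iu_i>0$ on $\mathcal A$. A learner is *$(k,\varepsilon,\delta)$-reliable* if, with probability at least $1-\delta$, it stops at a time $\tau$ and

- if $M_*<0$, outputs an explanation of size at most $k$;
- if $M_*>0$, outputs $a_{\sf out}$ and $M_{\sf out}$ with $M(a_{\sf out})\ge M_{\sf out}\ge(1-\varepsilon)M_*$.

**Standard Assumptions.** Actions and rows of $\Phi_*$ have Euclidean norm at most $1$. Given the past and the learner's randomness so far, $w_t$ is centred and $1$-subGaussian. The lower bounds use independent standard Gaussian noise.

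### 2.1. Background

**Lemma 1.** *Let $y,f_1,\dots,f_m$ be affine functions with $y\le f_{[m]}$. Then $y\le\sum_i\lambda_if_i$ for some $\lambda\in\Delta^m$, and $y\le f_J$ for some $J$ with $|J|\le d+1$.*

*Proof.* The first claim is the minimax theorem. For the second, apply Helly's theorem to the convex sets $\{a\in\mathcal A:f_i(a)<y(a)\}$, whose intersection is empty. □

We use the following three results without proof.

**Lemma 2.** *There is a constant $C_1$ such that the following hold for all $x_1,\dots,x_m\in\mathbb R^{d+2}$ and $q\in\Delta^m$.*

*(a)* (Mai et al., 2021, Thm. 5) *For each $D\ge8$, some $q'\ge0$ with at most $s(D):=\lceil C_1dD^2\log(dD)\rceil$ nonzero entries satisfies*
$$\Big|\sum_i(q_i'-q_i)(x_i^\top y)_+\Big|\le\frac1D\sum_iq_i|x_i^\top y|\quad\text{for all }y.$$

*(b)* (Reis & Rothvoss, 2026) *Some $q'\ge0$ with at most $C_1d$ nonzero entries satisfies*
$$\Big|\sum_i(q_i'-q_i)\,|x_i^\top y|\Big|\le\frac18\sum_iq_i|x_i^\top y|\quad\text{for all }y.$$

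**Lemma 3.** (Nelson, 1973) *Let $Y$ be a centred Gaussian vector, let $\rho\in[0,1]$, and put $G(y)=\mathbb E F(\rho y+\sqrt{1-\rho^2}\,Y)$. For $P\ge1$, $\|G(Y)\|_{L^P}\le\|F(Y)\|_{L^{1+\rho^2(P-1)}}$.*

**Lemma 4.** (Talagrand's comparison inequality; see Vershynin, 2018, §8.6) *Suppose $\mathbb Ee^{x^\top E}\le e^{\|x\|_\Sigma^2/2}$ for all $x$. Let $Y\sim\mathcal N(0,\Sigma)$, and let $\mathcal T$ be bounded. With probability at least $1-2e^{-t^2}$,*
$$\sup_{x\in\mathcal T}|x^\top E|\le C\Big(\mathbb E\sup_{x\in\mathcal T}|x^\top Y|+t\sup_{x\in\mathcal T}\|x\|_\Sigma\Big).$$

## 3. Explaining Infeasibility via Thompson Sampling

Fix $k$ with $2d+1\le k\le\min(m,e^{2d})$, and let $C_0=C_1+2$. Let $D$ be the largest integer $D\ge8$ with $s(D)+d+1\le k$, or $D=8$ if there is none. Then $D\le\max(8,k)$ and $\log k=O(\log D\cdot\log 2d)$. Set
$$\chi=80\ \text{ if }k\ge C_0d,\qquad \chi=720\,C_0d\ \text{ otherwise}.$$

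EXIT runs in phases. Phase $\ell$ uses the scale $\eta=2^{3-\ell}$, the error level $\delta_\ell=\delta/(4\ell^2)$, and
$$\Lambda=\log\frac{64\,n\log(2m)}{\eta\,\delta_\ell},\quad L=\log(2m)+\Lambda,\quad K=\frac{C_2\chi^2nL\Lambda}{\log D},\quad T=\lceil C_3n\Lambda\rceil.$$
The constant $C_2$, and then $C_3$, are chosen large enough. Note that $2\le\log D\le\min(L,2n)$.

Each phase starts from affine *reference rows* $r_i$. Their maximum $h$ approximates $v-\gamma_*+\eta$, so the method can sample an action less often when its violation is larger.

> **Algorithm 1** EXIT$(k,\varepsilon,\delta)$
>
> Initialise $r_i\equiv4$ for all $i$. For $\ell=1,2,\dots$:
>
> 1. Set $h=r_{[m]}$ and $V_1=I_n/K$.
> 2. For $j=1,\dots,T$, draw $D$ independent vectors $Y\sim\mathcal N(0,V_j^{-1})$. Let $b_j\in\mathcal A$ attain the largest $|Y|_h$ among these draws. Put $z_j=\bar b_j/h(b_j)$ and $V_{j+1}=V_j+z_jz_j^\top$. Finally, write $V=V_{T+1}$.
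> 3. Play each $b_j$ exactly $\lceil K/h(b_j)^2\rceil$ times. Let $y_j^i$ be the average of $\alpha^i-S_t^i$ over these plays.
> 4. Set $\hat u_i=V^{-1}\sum_jz_jy_j^i/h(b_j)$, $\hat v=\hat u_{[m]}$ and $\hat\gamma=\min_{\mathcal A}\hat v$.
> 5. If $-\hat\gamma\ge\eta/\varepsilon$, return $a_{\sf out}\in\arg\min\hat v$ and $M_{\sf out}=-\hat\gamma-\eta/2$.
> 6. If $\hat\gamma\ge\eta$, return the set $I$ constructed in §3.3.
> 7. Set $r_i\leftarrow\hat u_i-\hat\gamma+\eta/2$.

In §3.1 and §3.2 we condition on the start of a phase, and assume only that $\eta\le h\le16$.

### 3.1. The Design

Step 2 uses no samples. It makes the Gaussian perturbation small relative to $h$, as shown in §A.1.

**Lemma 5.** *Let $W=10\sqrt n$. With probability at least $1-\delta_\ell$, the matrix $V$ satisfies*
$$\mathbb E_{Y\sim\mathcal N(0,V^{-1})}|Y|_h\le W\qquad\text{and}\qquad\max_a\frac{\|\bar a\|_{V^{-1}}}{h(a)}\le\frac W{\sqrt{\log D}}.\tag{1}$$

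### 3.2. The Dual Law and its Envelope

Error bounds relative to $h$ are not enough for us, since no small subsystem need dominate $h$. We therefore construct a smaller function that still dominates the noise.

Let $Y\sim\mathcal N(0,V^{-1})$ and $\sigma(Y)=\max(|Y|_h,W)$. Subtract the *same* function $Y/\sigma(Y)$ from every reference row, as in FAST. Since $Y/\sigma(Y)\le h$, an optimal dual strategy $\lambda(Y)\in\Delta^m$ of this game, chosen measurably, satisfies
$$Y\le\sigma(Y)\sum_i\lambda_i(Y)\,r_i\quad\text{on }\mathcal A.\tag{2}$$

**Definition 6.** *The* dual law *is $p=\mathbb E[\sigma(Y)\lambda(Y)]/\mathbb E\sigma(Y)\in\Delta^m$. For $q\in\Delta^m$ and affine rows $f=(f_i)$, let*
$$\mathsf C_{q,f}(a)=\min_{t\ge0}\Big\{t+D\sum_iq_i\,(f_i(a)-t)_+\Big\}.$$
*The* envelope *is $N=\eta+\mathsf C_{p,r}$.*

The quantity $\mathsf C_{q,f}(a)$ is the conditional value at risk of $f_i(a)_+$ under $i\sim q$, that is, the mean of its top $1/D$ fraction (Rockafellar & Uryasev, 2000). Taking $t=h(a)$ in the definition, and taking expectations in (2), gives respectively
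$$N\le2h\qquad\text{and}\qquad\sum_ip_ir_i\ge0.\tag{3}$$
The next lemma is the source of the ratio $\log m/\log k$.

**Lemma 7.** *Under (1),*
$$\max_a\frac{\|\bar a\|_{V^{-1}}}{N(a)}\le\frac{10W}{\sqrt{\log D}}\qquad\text{and}\qquad\mathbb E|Y|_N\le20W\sqrt{\frac{L(\Lambda+1)}{\log D}}.$$

*Proof.* Put $\bar\sigma=\mathbb E\sigma(Y)\in[W,2W]$ and $F_i=\sigma\lambda_i/\bar\sigma$. Then $\mathbb EF_i=p_i$, and (2) reads $Y\le\bar\sigma\sum_iF_i(Y)r_i$.

The sum $F=\sum_iF_i=\sigma/\bar\sigma$ has mean $1$. By (1), it is a $(\log D)^{-1/2}$-Lipschitz function of the standard Gaussian $V^{1/2}Y$. Gaussian concentration therefore gives $\|F\|_{L^2}\le2$, and $\mathbb E[F\mid\mathsf E]\le1+\sqrt2$ for every event $\mathsf E$ of probability at least $1/D$. Also, since $r_i\le t+(r_i-t)_+$,
$$0\le c_i\le Dp_i\ \text{ for all }i\quad\Longrightarrow\quad\sum_ic_ir_i\le\max\Big(1,\sum_ic_i\Big)\,\mathsf C_{p,r}.\tag{4}$$

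*First claim.* A standard Gaussian $\zeta$ satisfies $\mathbb P(\zeta\ge t)\ge e^{-t^2}/4$ for $t\ge0$. As $D\ge8$, this gives
$$\mathbb P\big(\zeta\ge\tfrac12\sqrt{\log D}\big)\ge1/D.\tag{5}$$
Fix $a$, and average (2) over the event $\mathsf E=\{Y(a)\ge\frac12\sqrt{\log D}\,\|\bar a\|_{V^{-1}}\}$. The numbers $c_i=\mathbb E[F_i\mid\mathsf E]$ satisfy $c_i\le Dp_i$ and sum to at most $5/2$. By (4),
$$\tfrac12\sqrt{\log D}\,\|\bar a\|_{V^{-1}}\le5W\,\mathsf C_{p,r}(a).$$

*Second claim.* Let $P=\Lambda+2$, $\theta=\log D/(4L)$ and $\rho^2=\theta/(P-1)$. Let $G_i$ be the smoothing of $F_i$ from Lemma 3. Applying (2) at $\rho y+\sqrt{1-\rho^2}\,Y$ and averaging gives, for every $y$,
$$\rho y\le\bar\sigma\sum_iG_i(y)\,r_i .$$
Split $G_i=\min(G_i,Dp_i)+(G_i-Dp_i)_+$, and put $\xi=\sum_i(G_i-Dp_i)_+$. Using (4), $r_i\le16$ and $N\ge\eta$,
$$\max_a\frac{y(a)_+}{N(a)}\le\frac{2W}\rho\Big(1+\sum_iG_i(y)+\frac{16\,\xi(y)}\eta\Big).\tag{6}$$

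It remains to bound $\mathbb E\xi(Y)$. Indices with $p_i<e^{-\Lambda}/m$ contribute at most $e^{-\Lambda}$ in total. Every other index has $\log(2/p_i)\le L$. For these, Lemma 3 and interpolation between $L^1$ and $L^2$ give
$$\|G_i\|_{L^P}\le\|F_i\|_{L^{1+\theta}}\le p_i(2/p_i)^{2\theta}\le p_i\sqrt D.$$
Hence
$$\mathbb E(G_i-Dp_i)_+\le\frac{\mathbb EG_i^P}{(Dp_i)^{P-1}}\le p_iD^{-\Lambda/2}\le p_ie^{-\Lambda}.$$
Thus $\mathbb E\xi\le2e^{-\Lambda}\le\eta/32$. Since $\sum_i\mathbb EG_i=1$, the right side of (6) has mean at most $5W/\rho$. By symmetry, $\mathbb E|Y|_N\le10W/\rho$, which is the claim. □

The envelope is fixed before the samples of the phase are drawn, so Lemma 7 transfers to the actual estimation error. This is shown in §A.2.

**Lemma 8.** *Given (1), with probability at least $1-\delta_\ell$,*
$$|\hat u_i-u_i|\le\frac N{8\chi}\le\frac h{16}\quad\text{on }\mathcal A,\text{ for all }i.\tag{7}$$

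### 3.3. Selecting the Explanation

A few rows suffice to dominate the tail function of any distribution that is nearly balanced. The proof is in §A.3.

**Lemma 9.** *Let $f_1,\dots,f_m$ be affine with $g:=\min_{\mathcal A}f_{[m]}>0$, and let $q\in\Delta^m$ satisfy $\sum_iq_if_i\ge-g$. Then some $I$ with $|I|\le k$ satisfies $g+\mathsf C_{q,f}\le\chi f_I$.*

We show in §A.4 that, when Step 6 is triggered on the good event, $h\le3\hat v$. The explanation is then built in three steps. (If a step is impossible, the output is arbitrary.)

1. By Lemma 1, choose $\mu_i\in\Delta^m$ with $r_i\le3\sum_j\mu_{ij}\hat u_j$ for each $i$.
2. Take any $\hat p\in\Delta^m$ with $\|\hat p-p\|_1\le\eta/(3D)$, and set $\hat q=\sum_i\hat p_i\mu_i$.
3. Output the set $I$ that Lemma 9 gives for the rows $\hat u$ and the weights $\hat q$.

The first step transfers the dual law from the old rows to the new ones. As a result, $\hat u_I$ dominates the old envelope $N$, up to a factor $4\chi$, even though $I$ depends on the new noise. No union bound over subsets is needed.

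### 3.4. Stopping Time and Safety Cost Bounds

The main upper bound is proved in §A.4.

**Theorem 10.** *Let $2d+1\le k\le\min(m,e^{2d})$, and define*
$$\Gamma=\frac{d^2\log m}{\log k}\ \text{ if }k\ge C_0d,\qquad\Gamma=d^4\log m\ \text{ otherwise}.$$
*Then EXIT is $(k,\varepsilon,\delta)$-reliable. With probability at least $1-\delta$, its output is correct and*
$$\mathbf S_\tau=\widetilde O\Big(\frac\Gamma{|M_*|}\Big),\qquad\tau=\widetilde O\Big(\frac\Gamma{\varepsilon^2M_*^2}\Big).$$
*On infeasible instances these bounds hold with $\varepsilon=1$.*

**Smaller Explanations.** Suppose we instead use $D=8$, $\chi=80$, and $r_i\equiv\eta$ in every phase. Then (7) bounds all errors by $\eta/16$. Once $\hat\gamma\ge\eta$, Lemma 1 with $y\equiv\hat\gamma$ gives both a valid Farkas multiplier and an explanation of size $d+1$. This takes $\widetilde O(d^2\log m/M_*^2)$ rounds, each costing at most $2$, which gives the first upper bound in the table.

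**Computational Costs.** If $\mathcal A$ is a polytope, every optimisation over $\mathcal A$ above is a linear program. For $|Y|_h$ this follows from the Charnes–Cooper substitution. The vector $\hat p$ is needed only once, and polynomially many Monte Carlo draws in $m$, $1/\eta$ and $1/\delta$ suffice to estimate it. We use Lemma 2(b) only as an existence result. Lewis-weight sampling, which proves Lemma 2(a), can replace it in randomised polynomial time, at the price of logarithmic factors in $C_0$.

## 4. Lower Bounds and their Implications

Say that a learner *succeeds within budget $B$* on a family if, on each instance in it, the learner stops with a correct output and $\mathbf S_\tau\le B$ with probability at least $3/4$.

The first result shows that $2d+1$ cannot be reduced in Theorem 10.

**Theorem 11.** *Let $d\ge1$ and $0<\gamma\le1/(2d)$. There is a family with $M_*\in[-\gamma,-\gamma/2]$ on which any learner that outputs an explanation of size at most $2d$, or a Farkas multiplier, and succeeds within budget $B$, has $B\ge1/(16\gamma^2)$.*

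*Proof.* Let $\mathcal A$ be the unit $\ell_1$ ball. Impose $a^j\ge0$ and $a^j\le0$ for every $j$, together with $\beta^\top a\ge\gamma$, where $\beta\in\{\pm2\gamma\}^d$. Then
$$v(a)=\max(\|a\|_\infty,\ \gamma-\beta^\top a).$$
If $\|a\|_\infty\le\gamma/2$, then $\beta^\top a\le d\gamma^2\le\gamma/2$. So $v(a)\ge\max(\|a\|_\infty,\gamma/2)$, while $v(0)=\gamma$.

Each fixed output is correct for at most half of the vectors $\beta$:

- A set that omits the last constraint is satisfied by $a=0$.
- A set that omits $\varsigma a^j\le0$, for a sign $\varsigma$, is satisfied by $\varsigma e_j$ whenever $\beta^j=2\varsigma\gamma$.
- A multiplier gives $\sum_i\lambda_iu_i(a)=\lambda_0(\gamma-\beta^\top a)+x^\top a$, where $\lambda_0\ge0$ and $x$ depend only on $\lambda$. Positivity at $\operatorname{sign}(\beta^1)e_1$ forces $x^1\beta^1>0$.

Abort the learner just before $\sum_t\max(\|a_t\|_\infty,\gamma/2)$ would exceed $B$. This bounds the horizon and does not affect successful runs. Let $\mathbb P_\beta$ be the law of the resulting run, and let $\mathbb P_0$ be its law when $\beta=0$. On $\mathcal A$ we have $\|a\|^2\le\|a\|_\infty$, so
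$$2^{-d}\sum_\beta\mathrm{KL}(\mathbb P_0\|\mathbb P_\beta)=2\gamma^2\,\mathbb E_0\sum_t\|a_t\|^2\le2\gamma^2B.$$
Pinsker's inequality now gives $3/4\le1/2+\gamma\sqrt B$. □

The second result matches Theorem 10 for $k\ge C_0d$. It is proved in §A.5.

**Theorem 12.** *There are universal $c,C>0$ such that the following holds for $2\le d\le k$, $k^C\le m\le e^d$ and $0<\gamma\le1/d$. There is a family on the unit ball, with $m$ constraints and $M_*\in[-\gamma,-\gamma/2]$, on which any learner that outputs an explanation of size at most $k$, and succeeds within budget $B$, has*
$$B\ge c\,\frac{d^2\log m}{\gamma\log k}.$$
*If also $B\le c/\gamma^2$ and the successful runs have $\tau\le\tau_0$, then $\tau_0\ge c\,d^2\log m/(\gamma^2\log k)$.*

**Verdicts versus Explanations.** A verdict alone costs $\widetilde O((d^2+d\log m)/|M_*|)$, by the optimistic approach of Gangrade et al. (2024). To see this, play any action that is feasible for some matrix in the usual confidence set of radius $\omega_t$, and stop when there is none. With $V_t$ the design matrix of the plays so far, each play has
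$$v(a_t)\le\frac{v(a_t)^2}{|M_*|}\le\frac{4\omega_t^2\|a_t\|_{V_t^{-1}}^2}{|M_*|}.$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives the claim. At $m=e^d$, Theorem 12 shows that an explanation of polynomial size costs $\widetilde\Omega(d)$ times more.

**The Dual Iterates of FAST.** FAST computes a multiplier $\lambda_t$ in each round, and it is natural to average these as it averages its actions. Theorem 11 shows that, for small $|M_*|$, neither this average nor any other function of FAST's run is reliably a Farkas multiplier. The run has safety cost $\widetilde O(d^3/|M_*|)$, so it cannot contain enough information.

## 5. Conclusion

An infeasible bandit linear program can always be explained at a safety cost nearly linear in $1/|M_*|$ if, and only if, the explanation may use $2d+1$ constraints. From $C_0d$ constraints onwards, in the range of Theorem 12, the cost is $\widetilde\Theta(d^2\log_km/|M_*|)$. We do not know whether this rate already holds at $k=2d+1$.

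## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Almendra-Hernández, V. H., Ambrus, G., and Kendall, M. Quantitative Helly-type theorems via sparse approximation. *Discrete & Computational Geometry*, 2022.

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

Bárány, I., Katchalski, M., and Pach, J. Quantitative Helly-type theorems. *Proc. AMS*, 86:109–114, 1982.

Chinneck, J. W. *Feasibility and Infeasibility in Optimization*. Springer, 2008.

Fischetti, M. Lower bounds for minimum-cardinality infeasible subsystems in mixed-integer linear programs. arXiv:2611.39046, 2026.

Friedland, O. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

Gangrade, A., Gopalan, A., Saligrama, V., and Scott, C. Testing the feasibility of linear programs with bandit feedback. *ICML*, 2024.

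Gangrade, A., Pacchiano, A., Scott, C., and Saligrama, V. Feasible action search for bandit linear programs via Thompson sampling. *ICML*, 2025.

Ivanov, G. A colorful quantitative Helly theorem for volume. arXiv:2609.25671, 2026.

Ivanov, G. and Naszódi, M. Quantitative Steinitz theorem: a polynomial bound. arXiv:2212.04308, 2022.

Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. An empirical process approach to the union bound. *NeurIPS*, 2020.

Liu, S., Bakhtiari, A., Ayoub, A., Hao, B., and Szepesvári, C. Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167, 2026.

Mai, T., Musco, C., and Rao, A. B. Coresets for classification – simplified and strengthened. arXiv:2106.04254, 2021.

Nelson, E. The free Markoff field. *J. Functional Analysis*, 12:211–227, 1973.

Reis, V. and Rothvoss, T. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

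Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

*Safely Optimal: Pure Exploration in Bandits with Unknown Linear Constraints*. arXiv:2612.41198, 2027.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

## A. Analysis of EXIT and of the Lower Bound

### A.1. Analysis of the Design

*Proof of Lemma 5.* Let $\mathrm w_j$ and $\mathrm r_j$ be the two left sides of (1) with $V_j$ in place of $V$. Both are nonincreasing in $j$; for $\mathrm w_j$ this follows from Jensen's inequality. Suppose that (1) fails for $V_j$. There are two cases.

- Suppose $\mathrm w_j>W$. The variable $|Y|_h$ is an $\mathrm r_j$-Lipschitz function of a standard Gaussian, and $\mathrm r_j\le\sqrt{\pi/2}\,\mathrm w_j$. So $\mathbb E|Y|_h^2\le(1+\pi/2)\mathrm w_j^2$. By the Paley–Zygmund inequality, $|Y|_h\ge W/2$ with probability at least $0.09$.
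- Suppose $\mathrm r_j>W/\sqrt{\log D}$. By (5), at least one of the $D$ draws has $|Y|_h\ge W/2$, with probability at least $1-1/e$.

All $D$ draws satisfy $\|Y\|_{V_j}\le5\sqrt n=W/2$, except with probability $De^{-8n}<0.01$. By Cauchy–Schwarz, $\|z_j\|_{V_j^{-1}}\ge1$ with conditional probability at least $1/20$. In that case $\det V_{j+1}\ge2\det V_j$.

Call step $j$ good if (1) holds for $V_j$ or the determinant doubles. By a Chernoff bound, at least $T/40$ steps are good, except with probability $e^{-T/160}\le\delta_\ell$.

If (1) fails for $V_{T+1}$, then every good step doubles the determinant. But $\|z_j\|^2\le2/\eta^2$, so the number of doublings is at most $n\log_2(1+2KT/(n\eta^2))$. Since $\log K=O(\Lambda)$, this is less than $T/40$ when $C_3$ is large. □

### A.2. The Estimation Error

*Proof of Lemma 8.* Condition on the design, which fixes $p$ and $N$. Write $y_j^i/h(b_j)=u_i^\top z_j+e_j^i$. Then
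$$\hat u_i-u_i=E_i-V^{-1}u_i/K,\qquad E_i=V^{-1}\sum_jz_je_j^i.$$
The repetitions in Step 3 make each $e_j^i$ conditionally subGaussian with variance proxy $1/K$. Since $\sum_jz_jz_j^\top\preceq V$, we obtain $\mathbb E\exp(x^\top E_i)\le\exp(\|x\|_{V^{-1}}^2/2K)$.

Apply Lemma 4 with $\mathcal T=\{\bar a/N(a):a\in\mathcal A\}$ and $t=\sqrt L$, and use Lemma 7. Except with probability $2me^{-L}\le\delta_\ell$,
$$\max_i|E_i|_N\le C\sqrt{\frac{nL\Lambda}{K\log D}}.$$
For the bias, $V\succeq I_n/K$ and $\|u_i\|\le\sqrt2$ give $|\bar a^\top V^{-1}u_i|/K\le\sqrt{2/K}\,\|\bar a\|_{V^{-1}}$. By Lemma 7, the bias obeys the same bound. A large $C_2$ makes the total at most $1/(8\chi)$. The second inequality in (7) follows from (3). □

### A.3. Proof of the Selection Lemma

*Proof of Lemma 9.* We apply Lemma 2 to the vectors $x_i=(f_i,-1)\in\mathbb R^{d+2}$, so that $x_i^\top(\bar a,t)=f_i(a)-t$. Let $U$ denote the support of $q'$.

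*Case 1: $s(D)+d+1\le k$.* Take $q'$ from Lemma 2(a). By Lemma 1, choose $J$ with $|J|\le d+1$ and $f_J\ge g$. Let $I=U\cup J$.

Fix $a$, and put $t=f_I(a)\ge g$ and $Q=\sum_iq_i(f_i(a)-t)_+$. The same sum with weights $q'$ vanishes. Therefore
$$DQ\le\sum_iq_i|f_i(a)-t|=2Q+t-\sum_iq_if_i(a)\le2Q+2t.$$
As $D\ge8$, this gives $DQ\le8t/3$. Hence $g+\mathsf C_{q,f}(a)\le g+t+DQ\le5f_I(a)$.

*Preparation for the other cases.* Now $D=8$. Take $q'$ from Lemma 2(b). Testing it at the last coordinate vector gives $7/8\le\sum_iq_i'\le9/8$. Put $Z=\sum_iq_i|f_i|$, and for $U'\subset U$ put $Z_{U'}=\sum_{i\in U'}q_i'|f_i|$. We have
$$Z=2\sum_iq_i(f_i)_+-\sum_iq_if_i\le3f_{[m]},$$
and $\mathsf C_{q,f}\le8Z$ by taking $t=0$. Since $\frac78Z\le Z_U\le\frac98Z$,
$$Z_U\le4f_{[m]}\qquad\text{and}\qquad g+\mathsf C_{q,f}\le10\,(g+Z_U).\tag{8}$$

For any $U'\subset U$, the affine function $y=\frac15\big(g-\sum_{i\in U'}q_i'f_i\big)$ is thus at most $f_{[m]}$. Lemma 1 gives $J$ with $|J|\le d+1$ and $y\le f_J$. For $I=U'\cup J$,
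$$g+Z_{U'}=5y+2\sum_{i\in U'}q_i'(f_i)_+\le8\,(f_I)_+ .$$
The left side is positive, so
$$g+Z_{U'}\le8f_I.\tag{9}$$

*Case 2: $k\ge C_0d$.* Take $U'=U$. Then $|I|\le C_1d+d+1\le k$, and (8) and (9) give $g+\mathsf C_{q,f}\le80f_I$.

*Case 3: $k<C_0d$.* Choose $U'$ with $|U'|\le d$ so that the gradient of each $q_j'f_j$, $j\in U$, is a combination of the gradients of $\{q_i'f_i\}_{i\in U'}$ with coefficients in $[-2,2]$. By Cramer's rule, a basis of maximal volume has this property; Awerbuch & Kleinberg (2004) give an efficient construction. For $j\in U\setminus U'$, there is then a constant $c_j$ with
$$q_j'f_j=\sum_{i\in U'}c_{ji}\,q_i'f_i+c_j,\qquad|c_{ji}|\le2.$$
Evaluating at a minimiser $a_0$ of $f_{[m]}$ and using (8) gives $|c_j|\le2Z_U(a_0)\le8g$. Hence $g+Z_U\le9|U|(g+Z_{U'})$. By (8) and (9),
$$g+\mathsf C_{q,f}\le720\,|U|\,f_I\le\chi f_I,\qquad|I|\le2d+1.\qquad\square$$

### A.4. Reliability, Stopping Time and Safety Cost

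*Proof of Theorem 10.* Write $\mathrm{gap}=v-\gamma_*\in[0,4]$.

**The Invariant.** We claim that, with probability at least $1-\delta$, every phase satisfies (1), (7) and
$$\tfrac12(\mathrm{gap}+\eta)\le h\le2(\mathrm{gap}+\eta).\tag{10}$$
In the first phase $h\equiv\eta=4$, so (10) holds. By construction, $h\ge\eta$ in every phase. If (10) holds in a phase, then also $h\le16$. Lemmas 5 and 8 then give (1) and (7), except with probability $2\delta_\ell$.

By (7) and (10), $|\hat v-v|\le(\mathrm{gap}+\eta)/8$. It follows that
$$|\hat\gamma-\gamma_*|\le\eta/8\qquad\text{and}\qquad|\hat v-\hat\gamma-\mathrm{gap}|\le\mathrm{gap}/8+\eta/4.\tag{11}$$
The next phase has reference function $\hat v-\hat\gamma+\eta/2$ and scale $\eta/2$, so it satisfies (10). Since $\sum_\ell2\delta_\ell\le\delta$, the claim follows. We work on this event from now on.

**Reliability of Step 5.** If this step is triggered, (11) gives $M_*>0$ and $\eta\le\frac87\varepsilon M_*$. It also gives $\mathrm{gap}(a_{\sf out})\le2\eta/7$. Therefore
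$$M(a_{\sf out})\ge-\hat\gamma-\tfrac18\eta-\tfrac27\eta\ge M_{\sf out}\ge M_*-\tfrac58\eta\ge(1-\varepsilon)M_*.$$

**Reliability of Step 6.** If $\hat\gamma\ge\eta$, then $\gamma_*\ge7\eta/8>0$, and
$$\hat v\ge\gamma_*+\tfrac78\,\mathrm{gap}-\tfrac18\eta\ge\tfrac34(\mathrm{gap}+\eta)\ge h/3.$$
So the vectors $\mu_i$ of §3.3 exist. Put $q=\sum_ip_i\mu_i$. By (3), $\sum_jq_j\hat u_j\ge0$. By convexity, $(r_i-3t)_+\le3\sum_j\mu_{ij}(\hat u_j-t)_+$, and hence $\mathsf C_{p,r}\le3\,\mathsf C_{q,\hat u}$.

By (7), $|\hat u_j|\le3$ on $\mathcal A$. Also $\|\hat q-q\|_1\le\eta/(3D)$ and $\eta\le\hat\gamma$. Thus
$$\sum_j\hat q_j\hat u_j\ge-\hat\gamma\qquad\text{and}\qquad\mathsf C_{q,\hat u}\le\mathsf C_{\hat q,\hat u}+\hat\gamma.$$
So Lemma 9 applies, and
$$N\le4\,(\hat\gamma+\mathsf C_{\hat q,\hat u})\le4\chi\,\hat u_I.$$
In particular $\hat u_I>0$. By (7), $u_I\ge\hat u_I-N/(8\chi)\ge\hat u_I/2>0$. Hence $I$ is an explanation of size at most $k$.

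**Stopping Time.** Set $\varepsilon=1$ in the following bounds if the instance is infeasible. By (11), the method stops in any phase with $\eta\le\varepsilon|M_*|/2$. So every executed phase has $\eta\ge\varepsilon|M_*|/4$, and there are logarithmically many phases. Each lasts at most $T(K/\eta^2+1)$ rounds, and
$$TK=\widetilde O\big(\chi^2d^2\log m/\log D\big)=\widetilde O(\Gamma).$$

**Safety Cost.** Every executed phase has $\gamma_*\le9\eta/4$. In the first phase this is trivial. In later phases it follows from (11), because the previous phase did not stop. By (10),
$$v_+\le\tfrac94(\mathrm{gap}+\eta)\le\tfrac92h.$$

Every unsafe $b_j$ has $h(b_j)\ge|M_*|/4$. In the infeasible case this holds because $h\ge\eta$. In the feasible case, an unsafe action has $\mathrm{gap}>M_*$, and (10) applies. The cost of a phase is therefore at most
$$\sum_{j:\,v(b_j)>0}\tfrac92\,h(b_j)\Big(\frac K{h(b_j)^2}+1\Big)\le\tfrac92\,T\Big(\frac{4K}{|M_*|}+16\Big).$$
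Summing over the phases completes the proof. □

### A.5. Proof of the Lower Bound for Large Explanations

*Proof of Theorem 12.* Define
$$\nu=\lfloor d/\log k\rfloor,\qquad\vartheta=\tfrac18\sqrt{\log m/d},\qquad R^2=512\log k/\log m.$$
For large $C$, the hypotheses give $d\ge50$, $R\le1/100$ and $\nu\ge d/(2\log k)$. The last of these gives $\nu^{-1/2}\le\vartheta R/2$.

**The Instances.** Split the coordinates into at most $16d/\log m$ blocks, each of size at most $(\log m)/4$. In each block, take a $1/2$-net of the unit sphere with at most $5^{(\log m)/4}$ points. This gives at most $d\,m^{0.41}\le m-1$ unit vectors. Repeating some if necessary, list them as $\psi_1,\dots,\psi_{m-1}$. Considering the heaviest block of $a$ shows that $\max_i\psi_i^\top a\ge\vartheta\|a\|$.

The constraints are $\psi_i^\top a\le\nu^{-1/2}$ for all $i$, together with $\beta^\top a\ge\gamma$. The family consists of all $\beta$ with $\|\beta\|\le50\gamma$.

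If $\|a\|\le R$, then $v(a)\ge\gamma-\beta^\top a\ge\gamma/2$. If $\|a\|\ge R$, then $v(a)\ge\vartheta\|a\|/2\ge\vartheta\|a\|^2/2$. Moreover, $\vartheta R^2\ge1/d\ge\gamma$. Hence, on the whole ball,
$$v(a)\ge\frac\gamma2\max\Big(1,\frac{\|a\|^2}{R^2}\Big)\qquad\text{and}\qquad\|a\|^2\le R^2+\frac{2v(a)}\vartheta.\tag{12}$$
Since $v(0)=\gamma$, we have $M_*\in[-\gamma,-\gamma/2]$.

**Each Output is Rarely Correct.** Draw $\beta\sim\mathcal N(0,625\gamma^2I_d/d)$. Fix $I$ with $|I|\le k$, and suppose it is an explanation for $\beta$. By the minimax theorem, some Farkas multiplier $\lambda$ is supported on $I$. Write $\lambda_0$ for the weight of the last constraint. Minimising over the ball gives
$$\Big\|\lambda_0\beta-\sum_{i\ge1}\lambda_i\psi_i\Big\|+\nu^{-1/2}\sum_{i\ge1}\lambda_i<\lambda_0\gamma.$$
So $\lambda_0>0$, and $\beta$ lies within distance $\gamma$ of $\gamma\sqrt\nu\,H$, where $H=\mathrm{conv}(\{0\}\cup\{\psi_i\}_{i\in I})$. The set $H$ has at most $k$ generators.

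By Maurey's argument, each point of $H$ is within $\nu^{-1/2}$ of an average of $\nu$ generators: sample the generators independently from a convex representation of the point, and bound the variance. Hence the vectors $\beta$ that $I$ explains are covered by $k^\nu\le e^d$ balls of radius $2\gamma$.

Bounding the Gaussian density by its maximum, each such ball has probability at most $(4e/625)^{d/2}\le e^{-2d}$. So each fixed output is correct with probability at most $e^{-d}$.

**Information.** Suppose that all successful runs have $\sum_t\|a_t\|^2\le\mathcal E$. By (12), they also last at most $2B/\gamma$ rounds. Abort the learner just before it would exceed either limit, and run it with the Gaussian $\beta$. By Markov's inequality, $\|\beta\|\le50\gamma$ with probability at least $3/4$. So the output is correct with probability at least $9/16$.

The posterior covariance of $\beta$ never exceeds its prior covariance. Round $t$ therefore contributes at most $625\gamma^2\,\mathbb E\|a_t\|^2/(2d)$ to the mutual information between $\beta$ and the run. Fano's inequality gives
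$$\frac{625\gamma^2\mathcal E}{2d}\ge\frac{9d}{16}-\log2\ge\frac d2,\qquad\text{so}\qquad\mathcal E\ge\frac{d^2}{625\gamma^2}.$$

By the first part of (12), we may take $\mathcal E=2R^2B/\gamma$. This gives $B\ge d^2/(1250R^2\gamma)$, which is the first claim.

By the second part of (12), we may also take $\mathcal E=R^2\tau_0+2B/\vartheta\le R^2\tau_0+16\sqrt d\,B$. If $B\le c/\gamma^2$ for a small enough $c$, this gives $\tau_0\ge d^2/(1250R^2\gamma^2)$, which is the second claim. □
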